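# Path Separators and Their Applications in Causal Matching with Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal matching asks for an intervention that moves a system to a desired state. When the causal graph is known only up to Markov equivalence, existing guarantees concern exact matching of the mean. Their cost is proportional to the size of the exact solution, which for a generic target involves all $n$ variables.

We treat arbitrary target distributions, on arbitrary graphs and with nonparametric mechanisms. We show that $\Theta\big((k/\varepsilon)\log(\varepsilon n/k)\big)$ single-variable experiments are necessary and sufficient to find a $k$-variable intervention whose KL divergence from the target is within a factor $1+\varepsilon$ of the best. In Hellinger distance, $O(k^3\log n)$ experiments give a factor $2+\sqrt2$, whereas a factor $1.3$ can require $\Omega(n)$. Under overlap, and for fixed $k$ and accuracy, $O(\log n)$ experiments predict the effect of every $k$-variable intervention on any given readout, which is again optimal. The main tool is the *path separator*, a single random experiment that splits a distribution over hypothetical causal paths.

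## 1 Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class [AMP97]. The remaining edges must be oriented by experiment [HB12], and orienting all of them can take a linear number of single-variable experiments. Targeted causal discovery avoids this cost by learning only what a given task needs. A central task is *causal matching* [ZSU21]: finding an intervention that produces a desired state, such as a genetic perturbation that converts one cell type into another.

Shiragur, Zhang and Uhler [SZU23] introduced Meek separators and used them to match a desired mean with $O(|\mathcal I^*|\log n\log\omega)$ expected experiments. Here $\mathcal I^*$ is the unique exact solution and $\omega$ is the clique number. They asked for matching criteria beyond the mean. Exactness is a second limitation: an arbitrarily small generic error in the target makes $\mathcal I^*$ contain every variable. We address both limitations through the following two problems.

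**Distribution Matching.** We are given any target distribution $Q$ and a budget $k$. The goal is an intervention on at most $k$ variables that comes nearly as close to $Q$ as the best such intervention. The target need not be attainable, and it need not factorize over the causal graph.

**Arbitrary Readouts.** We are given a function $f$ of the system, such as a reward, a list of higher moments, or a kernel embedding of some marker genes. The goal is to predict the mean of $f$ under all interventions on at most $k$ variables. Any desired value of that mean can then be matched near-optimally without further experiments.

**Contributions.** We work in the setting of [SZU23]: causal sufficiency, a known observational distribution and essential graph, and noiseless atomic experiments.

- For KL divergence, we give an efficient $(1+\varepsilon)$-approximation. Its number of experiments is optimal in $n$, $k$ and $\varepsilon$ simultaneously.
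- For Hellinger distance, which tolerates contamination of the target, we give a constant-factor approximation with $O(k^3\log n)$ experiments. We also show that some constant loss is unavoidable.
- For arbitrary readouts, we predict all $k$-variable effects with a number of experiments that is optimal up to a factor $k^3$.

Meek separators shrink the unoriented part of the graph, and each halving can require $\Omega(\log\omega)$ experiments. Our algorithms instead separate competing hypotheses about the graph, which can be done at constant cost.

**Organization.** Section 2 gives definitions and related work, and Section 3 states the results. Section 4 constructs the separators. Sections 5 and 6 apply them to distribution matching and to readouts. The appendices contain the remaining proofs.

## 2 Preliminaries and Related Work

### 2.1 Basic Graph Definitions

Let $H$ be a connected undirected graph, which we identify with its vertex set. For $A\subseteq H$, let $N(A)$ be the set of vertices outside $A$ that have a neighbor in $A$. Every path has a designated start and may consist of one vertex. A path is *directed* in an orientation if all its edges point away from the start.

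Given an acyclic orientation of $H$, write $\pi(v)$ for the parents of $v$, and $\pi[v]=\pi(v)\cup\{v\}$. Write $D(v)$ for $v$ together with its descendants. A set is *closed* if no arc leaves it. The orientation is *moral* if every $\pi(v)$ is a clique.

The next two lemmas are proved in Appendix A. The first collects familiar properties of moral DAGs and chordal graphs [GRE84, CS23].

**Lemma 1.** Fix a moral orientation of $H$ and a topological order.

(a) $N(D(v))=\pi(v)$. Hence $D(v)$ is the component of $H-\pi(v)$ containing $v$, and any connected set that meets $D(v)$ and avoids $\pi(v)$ lies in $D(v)$.

(b) A connected set with earliest vertex $z$ lies in $D(z)$.

(c) An induced path whose first edge points away from its start is directed.

(d) Let $w$ be nonnegative vertex weights with total $W>0$. Call $c$ the *center* if $D(c)$ is inclusion-minimal subject to $w(D(c))>W/2$. Then $c\in D(u)$ if and only if $w(D(u))>W/2$. Every connected subset of $D(c)\setminus\{c\}$ or of $H\setminus D(c)$ has weight at most $W/2$. In particular, so does every component of $H-\pi[c]$.

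**Lemma 2 (Pushing down).** Let $O_1,O_2$ be moral orientations of $H$, with parent sets $\pi_1,\pi_2$, and let $D$ be closed in $O_2$. Orient the edges that meet $D$ as in $O_2$, and the others as in $O_1$. The result is moral. The parent set of $x$ is $\pi_2(x)$ if $x\in D$, and $\pi_1(x)\setminus D$ otherwise.

### 2.2 Graphical Concepts in Causal Models

The unknown DAG $\mathcal G$ has vertex set $V$, with $|V|=n\ge2$, and Markov equivalence class $[\mathcal G]$. The observational distribution $P$ has a positive density $p=\prod_v p_v$ with respect to a product measure, where $p_v=p(x_v\mid x_{\mathrm{Pa}(v)})$. It factorizes over every DAG in $[\mathcal G]$. We are given $P$ and the essential graph $\mathcal E(\mathcal G)$.

An *experiment* on $v$ is an atomic intervention that reveals the directions of the edges at $v$. We then say that $v$ is *tested*. Throughout, $J$ is the set of vertices tested so far. A DAG in $[\mathcal G]$ is *consistent* if it gives each vertex of $J$ its true parents. The graph $\mathcal E_J(\mathcal G)$ directs exactly those edges on which all consistent DAGs agree. Its chain components, the connected components of its undirected part, are the *current components*.

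**Fact 3** ([AMP97, HB12]; see also [CS23, Theorem 7]). The current components are chordal induced subgraphs, and the arcs between them form an acyclic graph on the components. All vertices of a component have the same parents outside it. The consistent DAGs are exactly those obtained by choosing a moral orientation of each component independently.

Thus a vertex in a singleton component has known parents. Within a component $H$, the symbols $\pi$ and $D$ refer to the induced orientation of $H$. By Lemma 1(a), testing $u\in H$ determines $D(u)$ and directs all edges between $D(u)$ and $H\setminus D(u)$. Hence:

> (★) After $u\in H$ is tested, every component inside $H$ lies in $D(u)$ or is disjoint from it.

### 2.3 Interventions

For each vertex and each possible parent set, a class of *allowed* conditional densities is given. The class contains the unchanged mechanism and is otherwise arbitrary. For example, it may consist of all mechanisms, of all shifts, or of the unchanged mechanism alone.

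A *$k$-intervention* $\sigma$ replaces $p_v$ by an allowed mechanism $m_v$ on a set $I$ of at most $k$ *targets*. The resulting distribution $P^\sigma$ has density
$$p^\sigma=p\prod_{v\in I}\frac{m_v}{p_v}.\tag{1}$$
This depends on the DAG only through the parent sets of the targets. We write $\sigma_J$ for the restriction of $\sigma$ to its targets in $J$.

The target $Q$ has a density $q$, and $h(P,Q)=\|\sqrt p-\sqrt q\|_2$ is the Hellinger distance. We assume that minima over allowed mechanisms are attained, and that $0<\varepsilon\le1$.

### 2.4 Related Work

The closest works are [ZSU21, SZU23]. Separator methods for learning the whole DAG appear in [GKS+19, CSB22]. Intervention design toward a desired state is also studied in [ZCS+23, SMM26]. In causal bandits, [LMT21, KEK23] locate the parents of a reward with logarithmically many experiments under graphical conditions. Agreement of general causal models across interventions is certified in [KPAR26], with a query bound linear in the number of candidate models.

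We borrow several ideas. Finding large coefficients by splitting blocks of known total weight comes from [GL89, KM93]. Measuring error against the weight outside the top $k$ coefficients comes from sparse recovery [CCF02]. The decomposition of KL divergence over mechanisms is standard; see [BJBN21]. Lemma 12 uses the cut-and-paste property of Hellinger distance [BJKS04], and Lemma 13 is an analogue of the orthogonal decomposition in [ES81].

## 3 Results

All our algorithms are randomized and always correct. Expectations are over their own randomness, for any fixed $\mathcal G$. They rest on the following lemma.

**Lemma 4 (Path separator).** Let $H$ be a connected chordal graph, $K_0$ a clique, and $\lambda$ a probability distribution on paths that meet $K_0$. In polynomial time one can sample a vertex $u$ with the following property. For every moral orientation of $H$, with probability at least $1/8$,
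$$\lambda(\text{paths that meet }\pi[u])\ge\tfrac1{16}\qquad\text{and}\qquad\lambda(\text{paths that start in }D(u))\ge\tfrac18 .$$

A directed path of the first kind starts at $u$ or at an ancestor of $u$. One experiment therefore places a constant fraction of the hypotheses upstream, unless it refutes them, and a constant fraction downstream.

No such statement holds for component sizes. Suppose a clique in random order points to many pairwise nonadjacent vertices. Those that are untested stay in one component until the last clique vertex is tested, and this takes $\Omega(\log\omega)$ experiments by Lemma 14.

The first consequence is a Meek separator for weights that depend on the unknown DAG. For a nondecreasing set function $F:2^V\to\mathbb R$, define
$$w(v)=F(\mathrm{Pa}(v)\cup\{v\})-F(\mathrm{Pa}(v))\ge0.\tag{2}$$

**Theorem 5 (Weighted Meek separator).** Let $H$ be a current component with $|H|\ge2$ and weight $W>0$. Algorithm 1 performs $O(\log|H|)$ expected experiments. Afterwards, every non-singleton component inside $H$ has weight at most $W/2$. The algorithm runs in expected polynomial time given an oracle for $F$.

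This already improves the mean matching bound of [SZU23] to $O(|\mathcal I^*|\log n)$, as shown in Section 4.2.

**Distribution Matching.** In the next two theorems, minima range over all $k$-interventions in the true DAG.

**Theorem 6 (KL matching).** Suppose $\mathrm{KL}(Q\|P)<\infty$. Algorithm 2 performs $O\big((k/\varepsilon)\log(2+\varepsilon n/k)\big)$ expected experiments and returns a $k$-intervention $\hat\sigma$ with
$$\mathrm{KL}(Q\|P^{\hat\sigma})\le(1+\varepsilon)\min_\sigma \mathrm{KL}(Q\|P^\sigma).$$
It runs in expected polynomial time given oracles for the marginal divergences $\mathrm{KL}(Q_S\|P_S)$ and for optimizing the allowed mechanism at one vertex.

In particular, if some $k$-intervention produces $Q$, then $O(k\log(2+n/k))$ experiments match the entire distribution.

**Theorem 7 (Hellinger matching).** For every $Q$, Algorithm 3 performs $O(k^3\log n)$ expected experiments and returns a $k$-intervention $\hat\sigma$ with
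$$h(Q,P^{\hat\sigma})\le(2+\sqrt2)\min_\sigma h(Q,P^\sigma).$$

**Arbitrary Readouts.** For this problem each vertex $v$ has a finite menu of actions $a$, with mechanisms $m_{v,a}$ and ratios $r_{v,a}=m_{v,a}/p_v$. We assume that the true DAG has *overlap* with a known constant $\Gamma>0$:
$$\sum_a\mathbb E_P\big[(r_{v,a}-1)^2\,\big|\,X_{\mathrm{Pa}(v)}\big]\le\Gamma\quad\text{for every }v.\tag{3}$$
A knockout to a value of conditional probability at least $\eta$ has $1+\Gamma=1/\eta$. A shift of Gaussian noise by $t$ standard deviations has $1+\Gamma=e^{t^2}$.

Let $f$ take values in a separable Hilbert space, scaled so that $\mathbb E_P\|f-\mathbb E_Pf\|^2\le1$. Write $\mu(\sigma)=\mathbb E_{P^\sigma}f$.

**Theorem 8 (All combinations).** Algorithm 4 performs $O\big(k^3(1+\Gamma)^k\varepsilon^{-2}\log n\big)$ expected experiments. Its final set $J$ satisfies
$$\|\mu(\sigma)-\mu(\sigma_J)\|\le\varepsilon\quad\text{for every $k$-intervention }\sigma.$$

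By (1), every $\mu(\sigma_J)$ can be computed from what has been observed. So for any desired value $\mu^*$, even one revealed later, we can minimize $\|\mu(\sigma)-\mu^*\|$ to within $2\varepsilon$. This covers moments of any order and maximum mean discrepancy, on any subset of the variables.

**Theorem 9 (Lower bounds).** Any algorithm that succeeds with probability at least $2/3$ needs the following expected numbers of experiments in the worst case.

(a) $\Omega(k\log(n/k))$ to find an exactly matching $k$-intervention when one exists, if $n\ge100k$.

(b) $\Omega\big((k/\varepsilon)\log(\varepsilon n/k)\big)$ for the guarantee of Theorem 6, if $n\ge100k/\varepsilon$.

(c) $\Omega(n)$ to replace $2+\sqrt2$ by $1.3$ in Theorem 7, even for $k=2$.

(d) $\Omega(M\log n)$, where $M=(1+\Gamma)^k\varepsilon^{-2}$, to predict every $\mu(\sigma)$ within $\varepsilon$, if $\Gamma\ge19$, $\varepsilon\le1/50$ and $n\ge M^2$.

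## 4 Algorithms for Separators

### 4.1 The Path Separator

*Proof of Lemma 4.* Weight each vertex by the mass of the paths that start there. Lemma 1(d), applied to any moral orientation, gives a clique $K$ such that every component of $H-K$ has weight at most $1/2$. The clique $K_0$ meets at most one of these components. Call it $C$, with $C=\varnothing$ if there is none, and let $\beta\le1/2$ be its weight. Define the clique
$$S=N(C)\ \text{ if }\beta\ge\tfrac18,\qquad S=K\ \text{ otherwise}.$$

Every path that starts outside $C$ meets $S$. Indeed, either $K_0\subseteq C\cup N(C)$, or $C=\varnothing$ and $K_0\subseteq K$. Let $a(\gamma)$ be the first vertex of such a path $\gamma$ that lies in $S$. Draw $\gamma$ from $\lambda$ conditioned on starting outside $C$, and output $u=a(\gamma)$.

Fix a moral orientation. It orders $S$ totally. We may view $u$ as the $\xi$-quantile of $a(\gamma)$ in this order, with $\xi$ uniform on $[0,1]$. With probability $1/8$ we have $\xi\in[1/8,1/4]$, and then
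$$\lambda(a\le u)\ge\tfrac18(1-\beta)\ge\tfrac1{16},\qquad\lambda(a\ge u)\ge\tfrac34(1-\beta).$$
Paths with $a\le u$ meet $\pi[u]$, which gives the first claim.

Call a path *exceptional* if it has $a\ge u$ but starts outside $D(u)$. Since $a\in D(u)$, Lemma 1(a) shows that an exceptional path visits a parent of $u$ before it reaches $S$. There are three cases.

1. *$\beta<1/8$.* An exceptional path starts in a component of $H-K$ that contains a parent of $u$. As $\pi(u)$ is a clique, there is at most one such component. So the mass starting in $D(u)$ is at least $\frac34\cdot\frac78-\frac12>\frac18$.
2. *$\beta\ge1/8$ and $u$ has no parent in $C$.* Since $u\in N(C)$, it has a child in $C$. By Lemma 1(a), $C\subseteq D(u)$, and $C$ has weight at least $1/8$.
3. *$\beta\ge1/8$ and $u$ has a parent in $C$.* Then $\pi(u)\subseteq C\cup S$. A path starting outside $C$ cannot enter $C$ before reaching $S$, so no path is exceptional. The mass starting in $D(u)$ is at least $3/8$. ∎

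### 4.2 The Weighted Meek Separator

The individual weights (2) are unknown, but certain sums of them are known.

**Lemma 10.** Let $H$ be a current component. A set $D\subseteq H$ has the same weight in all moral orientations of $H$ in which it is closed. This weight can be computed in polynomial time.

*Proof.* Let $Z$ be the set of parents of $H$ outside $H$. For $A\subseteq H$ and a moral orientation of the subgraph induced by $A$, put
$$\Phi(A)=\sum_{v\in A}\big(F(Z\cup\pi[v])-F(Z\cup\pi(v))\big).$$
Any two such orientations are Markov equivalent. They are therefore joined by a sequence of reversals of covered arcs, that is, arcs $x\to y$ with $\pi(y)=\pi[x]$ [Chi95]. For such an arc, the terms of $x$ and $y$ add up to $F(Z\cup\pi(x)\cup\{x,y\})-F(Z\cup\pi(x))$, both before and after the reversal. So $\Phi(A)$ does not depend on the orientation. A closed set $D$ has weight $\Phi(H)-\Phi(H\setminus D)$. ∎

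The algorithm searches for the center of the true orientation under the true weights.

**Algorithm 1 (Split $H$).**

1. Take any moral orientation $O_0$ of $H$. Let $c_0$ be its center under its own weights, and let $K_0=\pi_0[c_0]$.
2. List the one-vertex paths in $K_0$. For each ordered edge $(v,z)$, also list one induced path that begins with $v,z$ and ends in $K_0$, if there is one.
3. While the list is nonempty, sample $u$ by Lemma 4 for the uniform distribution on the list, and test $u$.
   - If $w(D(u))>W/2$, delete the paths that meet $\pi[u]$.
   - Otherwise, delete the paths that start in $D(u)$.

A path in step 2 is found by a shortest-path search from $z$, after deleting $v$ and its other neighbors.

*Proof of Theorem 5.* Let $c$ be the true center and $D=D(c)$. Write $D_0(\cdot)$ for descendant sets in $O_0$.

*The set $D$ meets $K_0$.* Suppose not. By Lemma 1(a), either $D\subseteq D_0(c_0)\setminus\{c_0\}$, or $D$ is disjoint from and nonadjacent to $D_0(c_0)$. Apply Lemma 2 to $O_0$, the true orientation and $D$. In the resulting orientation $D$ is closed. Every new arc ends in $D$, so a closed set of $O_0$ remains closed if it contains $D$, or if it is disjoint from and nonadjacent to $D$. By Lemma 10, all these closed sets keep their weights.

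In the first case, $D\subseteq D_0(z)\subsetneq D_0(c_0)$, where $z$ is the earliest vertex of $D$ in $O_0$. A set of weight above $W/2$ then lies in a set of weight at most $W/2$. In the second case, two disjoint sets both have weight above $W/2$. Both are impossible.

*The center is tested.* A shortest path from $c$ to $K_0$ inside $D$ is induced, and its first edge, if any, points away from $c$. By Lemma 1(c), the list therefore contains a directed path starting at $c$. By Lemma 1(d), the second deletion rule never removes this path. When the first rule removes it, we have both $u\in D(c)$ and $c\in D(u)$, so $u=c$. The weight bound now follows from (★) and Lemma 1(d).

*Cost.* The list starts with at most $|H|^2$ paths. Each experiment deletes at least a $1/16$ fraction of them with probability at least $1/8$. ∎

**Source finding.** Given a nonempty $U\subseteq V$, choose a component $H$ that meets $U$ and has no outside parent in $U$. Let $U'$ be a connected component of $H\cap U$, and let $F(S)=\mathbf 1\{S\cap U'\neq\varnothing\}$. Exactly one vertex has positive weight, namely the unique source of $\mathcal G[U']$, and it is a source of $\mathcal G[U]$. Algorithm 1 isolates it with $O(\log n)$ expected experiments. Substituting this for the source-finding routine of [SZU23] gives their mean matching theorem with cost $O(|\mathcal I^*|\log n)$.

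### 4.3 Separating Hypotheses

Theorems 7 and 8 concern objectives that are not sums over vertices. For these we show that a few experiments make most surviving hypotheses compatible with one another.

A vertex can have exponentially many possible parent sets, so we summarize each by a path. In this subsection, paths and the symbols $\pi$ and $D$ refer to the chain components of the original graph $\mathcal E(\mathcal G)$. Fix a reference DAG in $[\mathcal G]$ with a topological order. Denote its parent and descendant sets by $\pi_0$ and $D_0$.

The *catalog* contains all one-vertex paths. For each triple $(v,z,t)$, it also contains one induced path that begins with $v,z$ and ends at $t$, if there is one. It has at most $n^3$ members.

A DAG $\mathcal G'\in[\mathcal G]$ *realizes* a catalog path from $v$ to $t$ if the path is directed in $\mathcal G'$ and $t$ is the earliest vertex of $D_{\mathcal G'}(v)$ in the reference order. Every such DAG realizes a catalog path from every vertex $v$. To see this, take a shortest path from $v$ to $t$ inside $D_{\mathcal G'}(v)$, and apply Lemma 1(c) to the catalog path with the same first edge and the same end.

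A *type* is a set of between $1$ and $k$ catalog paths with distinct starts. These starts are its *vertices*. A DAG realizes a type if it realizes all its paths. There are at most $n^{3k}$ types.

**Theorem 11 (Separating hypotheses).** Let $\mathcal T$ be a nonempty set of types and let $m\ge2$. A procedure $\mathrm{Separate}(\mathcal T,m)$ performs $O(k^2m)$ expected experiments, after which the following holds.

Let $\mathcal T'\subseteq\mathcal T$ have size at least $|\mathcal T|/2$. Suppose each $\theta\in\mathcal T'$ has an untested vertex and is realized by a consistent DAG $\mathcal G_\theta$. Then there are $m$ types in $\mathcal T'$ and one consistent DAG $\mathcal G^\circ$ such that:

- no two of these types share an untested vertex;
- for each of these types $\theta$, every vertex of $\theta$ has the same parents in $\mathcal G^\circ$ as in $\mathcal G_\theta$.

*Proof.* Call a path *live* if its start is untested and it is directed in some consistent DAG. Two paths *touch* if they intersect or are joined by an edge. Two paths, possibly equal, *conflict* if both are live, they touch, and their starts lie in the same current component. Further experiments never create conflicts.

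Let $N=|\mathcal T|$. Give each path $\gamma$ the mass $\lambda(\gamma)=|\{\theta\in\mathcal T:\gamma\in\theta\}|/(kN)$, so the total mass is at most $1$. Let $\Delta$ be the sum of $\lambda(\gamma)\lambda(\gamma')$ over ordered conflicting pairs.

*Step 1: finding a cluster.* A *cluster* consists of the live paths that start in a given current component and meet a given clique $\pi_0[z]$. Any two paths in a cluster conflict.

Suppose $\gamma$ and $\gamma'$ conflict. Let $z$ and $z'$ be their earliest vertices in the reference order, with $z\le z'$. We claim that $\gamma$ meets $\pi_0[z']$. By Lemma 1(b), $\gamma'\subseteq D_0(z')$, so $\gamma$ meets $D_0(z')\cup\pi_0(z')$. If $\gamma$ avoids $\pi_0(z')$, then it lies in $D_0(z')$, which forces $z=z'$. This proves the claim. Summing over $\gamma'$ shows that some cluster has mass at least $\Delta/2$.

*Step 2: removing conflicts.* Apply Lemma 4 to $\lambda$ conditioned on a heaviest cluster, within the original chain component that contains it. Test the sampled vertex $u$.

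Let $\gamma$ meet $\pi[u]$, and let $\gamma'$ start in $D(u)$. If $\gamma$ is still live, its start is a proper ancestor of $u$ in some consistent DAG, and so lies outside $D(u)$. By (★), the two paths no longer conflict.

With probability at least $1/8$, the experiment therefore lowers $\Delta$ by at least $\frac1{16}\cdot\frac18(\Delta/2)^2=\Delta^2/512$. This raises $1/\Delta$ by at least $1/512$. The procedure repeats Steps 1 and 2 until $\Delta\le1/(4k^2m)$, which takes $O(k^2m)$ expected experiments.

*Step 3: choosing the types.* Say that two types conflict if a path of one conflicts with a path of the other. There are at most $\Delta k^2N^2\le N^2/(4m)$ ordered conflicting pairs of types. Every member of $\mathcal T'$ conflicts with itself. So if $e$ unordered pairs of distinct members conflict, then $|\mathcal T'|+2e\le N^2/(4m)$.

Turán's theorem gives at least $|\mathcal T'|^2/(|\mathcal T'|+2e)\ge m$ members of which no two conflict. Choose $m$ of them. They share no untested vertex, because two live paths with the same start conflict.

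*Step 4: gluing.* Let $H'$ be a non-singleton current component, contained in the original component $H$. Consider the paths of the chosen types that start in $H'$. They are live, so paths from different types do not touch. Process them in increasing reference order of their ends, beginning with any moral orientation of $H$. For a path of type $\theta$ with start $v$, apply Lemma 2 with $O_2=\mathcal G_\theta[H]$ and $D=D_{\mathcal G_\theta}(v)$. This gives $v$ the same parents in $H$ as in $\mathcal G_\theta$.

We check that later steps preserve these parents. Let $\gamma$ be the path of $v$, with end $t$. Consider a later path of type $\theta'$ from $v'$ to $t'\ge t$, and put $D'=D_{\mathcal G_{\theta'}}(v')$.

- Suppose $\theta'=\theta$. If $v\in D'$, it receives the same parents again. If $v\notin D'$, none of its parents lies in $D'$, since $D'$ is closed in $\mathcal G_\theta$.
- Suppose $\theta'\ne\theta$. Every vertex of $N(D')$ is adjacent to $v'$, so $\gamma$ avoids $N(D')$. If $v\in D'$, then $\gamma\subseteq D'$. As $t'$ is the earliest vertex of $D'$, this gives $t=t'$, and the paths touch. Hence $v\notin D'\cup N(D')$, and its parents do not change.

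Restrict the final orientation to $H'$, where it is still moral. Do this for every $H'$. By Fact 3, these orientations combine into a consistent DAG $\mathcal G^\circ$, and all remaining parents are common to all consistent DAGs. ∎

## 5 Algorithms for Distribution Matching

### 5.1 KL Divergence

Take $F(S)=\mathrm{KL}(Q_S\|P_S)$, which is finite and nondecreasing. By the chain rule, the weights (2) are
$$w(v)=\mathbb E_Q\log\frac{q(x_v\mid x_{\mathrm{Pa}(v)})}{p_v}.$$
By (1),
$$\mathrm{KL}(Q\|P^\sigma)=\mathrm{KL}(Q\|P)-\sum_{v\in I}\mathbb E_Q\log\frac{m_v}{p_v}.\tag{4}$$

Let the *gain* of $v$ be the maximum of its summand over allowed $m_v$. The gain lies in $[0,w(v)]$, because $p_v$ is allowed and conditional divergences are nonnegative. Putting $m_v=q(x_v\mid x_{\mathrm{Pa}(v)})$ for all $v$ in (4) shows that $w(V)\le\mathrm{KL}(Q\|P)$. Let $R$ be the total weight outside the $k$ heaviest vertices. It follows that
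$$\min_\sigma\mathrm{KL}(Q\|P^\sigma)\ge R.\tag{5}$$

**Algorithm 2.** Let $M=\lceil k/\varepsilon\rceil$ and $s=\lceil n/M\rceil$.

1. Run Algorithm 1 with unit weights, given by $F(S)=|S|$, on components with more than $s$ vertices until none remains.
2. Repeat $7M$ times: run Algorithm 1 with the KL weights on a heaviest non-singleton component. Stop early if none has positive weight.
3. Among the vertices in singleton components, return up to $k$ with the largest gains, together with their best mechanisms.

*Proof of Theorem 6.*

*Correctness.* We claim that after step 2 every non-singleton component has weight at most $R/M$. Suppose one is heavier. Then so were all $7M$ components split in step 2. These $7M+1$ sets form a forest under inclusion, in which a child has at most half the weight of its parent.

The leaves are disjoint. At most $k$ of them contain one of the $k$ heaviest vertices, and at most $M$ do not. So there are at most $2M$ leaves, and at most $2M$ nodes with two or more children.

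For a node $H$ whose only child is $H'$, the set $H\setminus H'$ has weight above $R/(2M)$. These sets are disjoint, so there are at most $k+2M\le3M$ of them. The forest thus has at most $7M$ nodes, a contradiction.

Now delete from an optimal intervention all targets in non-singleton components. By (4), its divergence grows by at most $kR/M\le\varepsilon R$. The output is at least as good, and (5) completes the bound.

*Cost.* For each $j\ge0$, the components split in step 1 with size in $(2^js,2^{j+1}s]$ are disjoint. There are at most $M2^{-j}$ of them. Step 1 therefore costs $\sum_jM2^{-j}\,O(\log(2^{j+1}s))=O(M\log 2s)$. Step 2 costs $7M\cdot O(\log 2s)$. ∎

### 5.2 Hellinger Distance

Hellinger distance has no decomposition like (4). We use instead that two good solutions can be combined into one that uses only tested vertices.

**Lemma 12.** Let $\sigma,\sigma'$ be interventions in one DAG that share no target outside $J$. If $P^\sigma$ and $P^{\sigma'}$ are both within Hellinger distance $\alpha$ of $Q$, then $h(Q,P^{\sigma_J})\le(2+\sqrt2)\alpha$.

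*Proof.* Let $\tau$ consist of $\sigma'$ together with the part of $\sigma$ outside $J$. This is an intervention in the same DAG, so $p^\tau$ is a probability density. By (1), $p^{\sigma_J}p^\tau=p^\sigma p^{\sigma'}$. Since $h(P_1,P_2)^2=2-2\int\sqrt{p_1p_2}$, we get
$$h(P^{\sigma_J},P^\tau)=h(P^\sigma,P^{\sigma'})\le2\alpha.$$

Let $g=(p^\sigma p^{\sigma'})^{1/4}$. Pointwise, $g$ lies between $\sqrt{p^\sigma}$ and $\sqrt{p^{\sigma'}}$, so $\|\sqrt q-g\|_2^2\le2\alpha^2$. It also lies between $\sqrt{p^{\sigma_J}}$ and $\sqrt{p^\tau}$, so $\|g-\sqrt{p^{\sigma_J}}\|_2\le2\alpha$. Apply the triangle inequality. ∎

Define the current *value* of a type as the least distance to $Q$ achieved by an intervention on its vertices, over all consistent DAGs that realize it. The value is $\infty$ if there is no such DAG.

**Algorithm 3.**

1. Let $\mathcal T$ be the set of all types.
2. While $\mathcal T\neq\varnothing$, run $\mathrm{Separate}(\mathcal T,2)$, and then keep only the $\lceil|\mathcal T|/2\rceil-1$ types of smallest value.
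3. Return the best $k$-intervention whose targets are all tested.

*Proof of Theorem 7.* There are $O(k\log n)$ rounds, each of expected cost $O(k^2)$.

Choose a type that is realized by $\mathcal G$ and whose vertices include the targets of an optimal intervention. Its value never exceeds the optimum $\alpha$. In the round when it is discarded, the best $\lceil|\mathcal T|/2\rceil$ types therefore all have value at most $\alpha$.

If one of these has only tested vertices, then by (1) it gives a solution at distance at most $\alpha$ in the true DAG. Otherwise, apply Theorem 11 to these types and to DAGs attaining their values. By (1), we obtain two $k$-interventions $\sigma,\sigma'$ in $\mathcal G^\circ$ that satisfy the hypothesis of Lemma 12. Since $\mathcal G^\circ$ is consistent, $\sigma_J$ is allowed in $\mathcal G$ and has the same distribution there. In both cases, step 3 does at least as well. ∎

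## 6 Algorithm for Arbitrary Readouts

View an intervention as a set of pairs $(v,a)$ with distinct vertices. For any such set $\tau$, define the interaction effect
$$\hat f(\tau)=\mathbb E_P\Big[f\prod_{(v,a)\in\tau}(r_{v,a}-1)\Big].$$
Expanding (1) gives $\mu(\sigma)=\sum_{\tau\subseteq\sigma}\hat f(\tau)$.

**Lemma 13.** In any DAG of $[\mathcal G]$ that satisfies (3), we have $\sum_{\tau\neq\varnothing}\Gamma^{-|\tau|}\|\hat f(\tau)\|^2\le1$.

*Proof.* We show by induction on the number of variables that $\sum_\tau\Gamma^{-|\tau|}\|\hat f(\tau)\|^2\le\mathbb E\|f\|^2$ for every square-integrable $f$. Subtracting the term $\tau=\varnothing$ then gives the lemma. The case of no variables is trivial.

Let $v$ be a sink, and let $X_{-v}$ denote the other variables. Put
$$f_0=\mathbb E[f\mid X_{-v}],\qquad f_a=\mathbb E[(f-f_0)(r_{v,a}-1)\mid X_{-v}].$$
We have $\mathbb E[r_{v,a}\mid X_{-v}]=1$. So for $\tau$ not involving $v$, we have $\hat f(\tau)=\hat f_0(\tau)$ and $\hat f(\tau\cup\{(v,a)\})=\hat f_a(\tau)$.

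Cauchy–Schwarz and (3) give $\sum_a\mathbb E\|f_a\|^2\le\Gamma\,\mathbb E\|f-f_0\|^2$. By induction, the sum is at most
$$\mathbb E\|f_0\|^2+\Gamma^{-1}\sum_a\mathbb E\|f_a\|^2\le\mathbb E\|f\|^2.\qquad∎$$

Call a type *unsettled* if some consistent DAG realizes it, satisfies (3) at its vertices, and has $\|\mu(\sigma)-\mu(\rho)\|>\varepsilon$ for some interventions $\sigma_J\subseteq\rho\subseteq\sigma$ on its vertices. An unsettled type necessarily has an untested vertex.

**Algorithm 4.**

1. Let $\mathcal T$ be the set of all types, and let $m=\lceil(1+\Gamma)^k\varepsilon^{-2}\rceil$.
2. While $\mathcal T\ne\varnothing$, run $\mathrm{Separate}(\mathcal T,m)$, and then keep only the unsettled types.

*Proof of Theorem 8.*

*Correctness.* Let $\sigma$ be a nonempty $k$-intervention, and let $\rho$ be its restriction to the final tested set. Some type realized by $\mathcal G$ has the targets of $\sigma$ as its vertices. When that type was discarded, the tested set $J$ at the time satisfied $\sigma_J\subseteq\rho\subseteq\sigma$. Hence $\|\mu(\sigma)-\mu(\rho)\|\le\varepsilon$ in $\mathcal G$.

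*Cost.* It suffices to show that each round keeps fewer than half of the types. There are then $O(k\log n)$ rounds, each of expected cost $O(k^2m)$.

Suppose at least half are unsettled. Theorem 11 and (1) give $m$ witnessing pairs $(\sigma_i,\rho_i)$ in a single DAG $\mathcal G^\circ$, and the $\sigma_i$ share no untested target. Remove the menus of all vertices outside the chosen types. Then $\mathcal G^\circ$ satisfies (3).

Let $\mathcal A_i=\{\tau\subseteq\sigma_i:\tau\not\subseteq\rho_i\}$. Each member of $\mathcal A_i$ involves an untested target of $\sigma_i$, so these families are disjoint. Since $\sum_{\tau\subseteq\sigma_i}\Gamma^{|\tau|}\le(1+\Gamma)^k$, Cauchy–Schwarz gives
$$\varepsilon^2<\Big\|\sum_{\tau\in\mathcal A_i}\hat f(\tau)\Big\|^2\le(1+\Gamma)^k\sum_{\tau\in\mathcal A_i}\Gamma^{-|\tau|}\|\hat f(\tau)\|^2.$$
Summing over $i$ and applying Lemma 13 yields $m\varepsilon^2<(1+\Gamma)^k$. This contradicts the choice of $m$. ∎

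## 7 Discussion

Once the essential graph is known, choosing a good small intervention takes only logarithmically many single-variable experiments. This holds for arbitrary graphs, mechanisms and target distributions. The attainable accuracy depends on the criterion: KL divergence admits any factor $1+\varepsilon$, while Hellinger distance admits only a constant. Theorem 11 makes no reference to an objective, so it may apply to other targeted problems.

**Limitations and Future Work.** We assume causal sufficiency, noiseless experiments, and exact knowledge of $P$ and $Q$. Our bounds count experiments and not samples, for which linear lower bounds are known in general [FXC23]. Algorithms 3 and 4 optimize over consistent DAGs, and we make no claim that they run in polynomial time. We do not know whether their factors $k^3$ can be reduced, or what the best Hellinger factor between $1.3$ and $2+\sqrt2$ is. The lower bound of $1.3$ uses restricted classes of allowed mechanisms.

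## Appendix A. Remaining Proofs for the Preliminaries

*Proof of Lemma 1.*

(a) Clearly $\pi(v)\subseteq N(D(v))$. Let $y\notin D(v)$ be adjacent to $x\in D(v)$. Then $y\to x$. If $x\ne v$, then $x$ has a parent $x'\in D(v)$, and morality makes $y$ adjacent to $x'$. Repeating the argument leads to $y\to v$.

(b) The set contains $z$ and avoids $\pi(z)$, so (a) applies.

(c) The first edge pointing backward would give some vertex two nonadjacent parents.

(d) A center exists because the earliest vertex $z$ of $H$ has $D(z)=H$. If $c\in D(u)$, then $w(D(u))\ge w(D(c))>W/2$. Conversely, if $w(D(u))>W/2$, then $D(u)$ meets $D(c)$. Their union is connected, with earliest vertex $u$ or $c$, so by (b) the two sets are nested. Minimality gives $D(c)\subseteq D(u)$.

The complement of $D(c)$ has weight below $W/2$. A connected subset of $D(c)\setminus\{c\}$ lies in some $D(z)\subsetneq D(c)$, which has weight at most $W/2$. By (a), every component of $H-\pi[c]$ is of one of these two kinds. ∎

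*Proof of Lemma 2.* No arc leaves $D$, and the orientations inside and outside $D$ are acyclic. So the result is acyclic. Its parent sets are as stated, and each is a clique. ∎

## Appendix B. Remaining Proofs for the Lower Bounds

**Lemma 14.** Consider disjoint sets of $\ell$ items each, in independent uniformly random orders. A query on an item reveals which items of its set precede it. A set is *opened* once its last item has been queried. Then every adaptive algorithm satisfies
$$\mathbb E[\text{number of queries}]\ge\tfrac12\ln(\ell+1)\;\mathbb E[\text{number of opened sets}].$$
The same holds with "first" in place of "last".

*Proof.* Let $r_i$ count the items of set $i$ that follow all its queried items. Given the history, these items are in uniformly random order. Querying one of them replaces $r_i=r$ by a uniform element of $\{0,\dots,r-1\}$, and other queries leave it unchanged. So one query lowers $\sum_i\ln(r_i+1)$ in expectation by at most $\ln(r+1)-\frac1r\ln r!<2$. Each opened set accounts for a decrease of $\ln(\ell+1)$. ∎

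*Proof of Theorem 9.* Unused vertices are isolated and have the same law under $P$ and $Q$. In (a) and (b), all mechanisms are allowed.

**(a)** Take $k$ disjoint cliques of $\ell=\lfloor n/k\rfloor$ bits, each in random order. On each clique, let $p$ be any positive distribution and let $q=p+\delta(-1)^{\sum_v x_v}$ for a small $\delta>0$. Take products over the cliques.

On a clique, $p$ and $q$ have the same proper marginals. So an exact $k$-intervention exists, and it must target the last vertex of every clique. After a success, $k$ further experiments open all the cliques. Lemma 14 gives the lower bound $\frac k3\ln(\ell+1)-k=\Omega(k\log(n/k))$.

**(b)** For $\varepsilon>10^{-3}$ this follows from (a). Otherwise take $B=\lfloor k/(5\varepsilon)\rfloor\ge200k$ disjoint cliques, each made of $\ell=\lfloor n/(2B)\rfloor$ pairs of vertices. Every vertex carries a red bit, and one vertex in each pair also carries a blue bit. Let $P$ be uniform. Let $Q$ be uniform subject to even red parity and even blue parity in every clique.

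Order the pairs of each clique at random, with the blue vertex first within each pair. Then choose $k$ *special* cliques at random, and reverse the last pair in each. A special clique has one vertex of gain $2\ln2$. Every other clique has two vertices of gain $\ln2$, and all remaining gains are zero.

By (4), the optimum is $2(B-k)\ln2$. A solution containing fewer than $k/2$ vertices of gain $2\ln2$ exceeds it by more than $\frac k2\ln2$, which is more than $\varepsilon$ times the optimum. So after a success, testing the returned targets leaves at least $k/2$ special cliques opened.

Whether a clique is special affects no answer until it is opened. The first $\lfloor B/6\rfloor$ opened cliques thus include at most $k/6$ special ones in expectation. By Markov's inequality, they include at least $k/2$ with probability at most $1/3$. Hence at least $B/6$ cliques are opened with probability at least $1/3$. Lemma 14, with pairs as items, gives the lower bound $\frac B{36}\ln(\ell+1)-k\ge\frac B{72}\ln(\ell+1)$.

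**(c)** Take nonadjacent sources $x,x'$ and adjacent pairs $a_i,b_i$ for $i\le N=\lfloor(n-3)/2\rfloor$. Every $a_i$ and $b_i$ has $x$ and $x'$ as parents. A sink $y$ has parents $b_1,\dots,b_N$. The undirected edges of the essential graph are exactly the edges $a_ib_i$. Orient one uniformly random edge as $a_i\to b_i$, and all others the opposite way.

Under $P$, the variables $x,x',a_1,\dots,a_N$ are independent fair bits, $b_i=a_i$, and $y$ equals a third symbol. The target $Q$ differs only in that $y=x$. The allowed changes are to make an $a_i$ copy $x$, and to make $y$ copy one $b_i$.

The affinity $\sum\sqrt{q\,p^\sigma}$ is zero unless $y$ copies some $b_i$. It is $1/\sqrt2$ if in addition $a_i$ copies $x$ and $a_i\to b_i$. For every other $2$-intervention it is at most $1/2$. The optimal distance is thus $\sqrt{2-\sqrt2}<1/1.3$, and all other distances are at least $1$. These quantities change continuously when a little noise is added to make $P$ positive.

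A $1.3$-approximation must therefore name the special index. Each experiment examines at most one index, so $\Omega(n)$ experiments are needed.

**(d)** Let $\eta=1/(1+\Gamma)\le1/20$ and $B=\lfloor M/2500\rfloor$. Take $B$ independent blocks. Block $i$ has $k-1$ isolated Bernoulli$(\eta)$ variables $y_{ij}$ and a randomly ordered clique of $\ell=\lfloor n/B\rfloor-k+1\ge\sqrt n$ bits.

The law on a clique is the following mixture. Draw an auxiliary $z\sim\mathrm{Bernoulli}(\eta)$. Then draw the bits independently, with mean $1/2$ if $z=1$ and mean $\eta$ if $z=0$. Like any law, this factorizes over every ordering of the clique. The only action at a vertex sets it to $1$, so (3) holds.

Let $g_i$ be the posterior probability that $z=1$ given the bits of clique $i$, and put
$$f=50\varepsilon\sum_{i=1}^B(g_i-\eta)\prod_{j=1}^{k-1}y_{ij}.$$
The summands are independent and centered, and $\mathrm{Var}(g_i)<\eta$. So $\mathrm{Var}(f)<2500\varepsilon^2B\eta^k\le1$.

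Set to $1$ all the $y_{ij}$ of one block, together with the clique vertex of rank $t$ in that block. The mean of $f$ becomes $50\varepsilon(\kappa_t-\eta)$, where
$$\kappa_t=\mathbb E\,\psi(G_{t-1}),\qquad\psi(s)=\frac{s/2}{s/2+(1-s)\eta},$$
and $G_{t-1}$ is the posterior given the first $t-1$ bits. The posterior is a martingale and $\psi$ is concave, so $\kappa_t$ is nonincreasing. Direct calculation, conditioning on the first bit for $\kappa_2$, gives
$$\kappa_1=\frac1{3-2\eta}>\frac13,\qquad\kappa_2\le\frac{3\eta}2+\frac1{1+4(1-\eta)^2}<0.292.$$

The mean for the first vertex thus exceeds that for every other vertex by more than $2\varepsilon$. Accurate predictions identify the first vertex of every clique, and $B$ further experiments open all the cliques. Lemma 14 gives the lower bound $\frac B3\ln(\ell+1)-B=\Omega(M\log n)$. ∎

These bounds do not rely on unfaithful distributions. In (a), $p$ is arbitrary on each clique, and in (b)–(d) the strict gaps survive a small generic perturbation of the mechanisms. By (1), observing the entire distribution of an atomic experiment reveals nothing beyond the parent set of the tested vertex.
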